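# Order-optimal splitting methods for nonsymmetric saddle point problems with bounded commutators

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study saddle point systems whose (1,1)-block has symmetric part $I\preceq H\preceq\kappa I$ and skew-symmetric part $S$. The methods considered form linear combinations of products and shifted solves with $H$ or $S$ and of orthogonal projections $\Pi$ onto the constraint space. Let $a,b,c$ bound the norms of the commutators $[H,\Pi]$, $[S,\Pi]$, $[H,S]$. For $\kappa\ge2$ and sufficiently small $\varepsilon$, we prove that the number of operations needed for relative residual $\varepsilon$, in the worst case over all dimensions, is

$$\Theta\Big(\big(b+\min\{\sqrt\kappa,\ a^{1/2}+c^{1/3}\}+\ln\kappa\big)\ln(1/\varepsilon)\Big).$$

An explicit method attains this order without any bound on $\|S\|$. For $a,b\ge1$ and large $\kappa$, we also find the optimal order for each of the three kinds of operation counted separately. Two of these orders contain the term $(ab)^{1/3}$, even when $H$ and $S$ commute.

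**Keywords:** saddle point problem; shift-HSS splitting; commutator; convergence rate; lower bound

**Mathematics Subject Classification:** 65F08, 65F10, 65Y20

## 1. Introduction

Consider the linear system

$$\begin{pmatrix}A&B\\-B^T&0\end{pmatrix}\begin{pmatrix}u\\v\end{pmatrix}=\begin{pmatrix}f\\g\end{pmatrix},\tag{1.1}$$

where $B\in\mathbb R^{n\times m}$ has full column rank and $A=H+S\in\mathbb R^{n\times n}$, with $H$ symmetric positive definite and $S$ skew-symmetric. We scale the system so that $I\preceq H\preceq\kappa I$. Linearized incompressible flow is a standard source of such problems [1].

The Hermitian and skew-Hermitian splitting (HSS) method [2] alternates shifted solves with $H$ and $S$. It was extended to (1.1) in [3], and shift-splitting preconditioners for saddle point problems were studied in [4]. Huang [5] combined the two ideas in the generalized shift-HSS (SFHSS) preconditioner

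$$\mathcal P_{SFHSS}=\frac14\begin{pmatrix}\frac1\alpha(\alpha I+2H)(\alpha I+2S)&2B\\-2B^T&\beta B^TB\end{pmatrix}.$$

Because of the block $\beta B^TB$, the spectrum of this iteration depends on $B$ only through the orthogonal projector $\Pi=I-B(B^TB)^{-1}B^T$ onto $V=\ker B^T$. The convergence condition [5, Theorem 3.1] requires $\alpha^2$ to dominate Rayleigh quotients of the commutator $[H,S]=HS-SH$. Each step also contains a solve with

$$\alpha^{-1}(\alpha I+2H)(\alpha I+2S)+4\beta^{-1}(I-\Pi).$$

This matrix couples $H$, $S$ and $\Pi$, so the number of outer steps does not measure the work. We ask how much work is necessary when the three matrices are used separately, and how the answer depends on their failure to commute.

Two extreme situations are understood. For two commuting matrices and no constraint, geometrically spaced shifts give $O(\ln\kappa)$ solves per digit. This idea goes back to Peaceman and Rachford [6], and Widlund [7] treated a noncommutative case. With no commutativity assumption, accelerated schemes [8, 9] lead to $O(\sqrt\kappa+\|S\|)$ products and projections per digit. Approximate commutation also motivates well-known flow preconditioners [10, 11]. Lower bounds for methods based on matrix-vector products are given in [12, 13]. We know of no earlier matching bounds for (1.1) in terms of the three commutators.

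To state the problem precisely, subtract $-B(B^TB)^{-1}g$ from $u$ and project the first equation. After renaming the right-hand side, (1.1) becomes

$$A_Vu=f,\qquad u,f\in V,\tag{1.2}$$

where $M_V=\Pi M|_V$ denotes the compression of a matrix $M$. If $v$ is recovered by least squares, the residual of (1.1) has the same norm as that of (1.2).

An *$H$-operation* is a map $x\mapsto Hx$ or $x\mapsto(zI+H)^{-1}x$. An *$S$-operation* is defined in the same way, and a *$\Pi$-operation* is $x\mapsto\Pi x$. A *splitting computation* starts from $f$, applies each operation to a linear combination of the vectors already available, and returns such a combination $\hat u$ with $\Pi\hat u=\hat u$. It has *accuracy* $\varepsilon$ if $\|f-A_V\hat u\|\le\varepsilon\|f\|$ in the Euclidean norm. The scalars may be complex. Both the scalars and the order of the operations may depend on the system in any way, so Krylov acceleration and nested inner iterations are included.

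We consider all systems, of any dimension, that satisfy

$$I\preceq H\preceq\kappa I,\qquad\|[H,\Pi]\|\le a,\qquad\|[S,\Pi]\|\le b,\qquad\|[H,S]\|\le c.\tag{1.3}$$

Let $\mathcal N$ be the least $k$ such that every such system admits a splitting computation of accuracy $\varepsilon$ with at most $k$ operations. Define $\mathcal N_H,\mathcal N_S,\mathcal N_\Pi$ in the same way, counting only one kind of operation. Put

$$\ell=\ln(1/\varepsilon),\qquad\tau_*=\max\big\{1,\ b,\ \min\{\sqrt\kappa,a^{1/2}\},\ \min\{\sqrt\kappa,c^{1/3}\}\big\}.$$

Throughout, $\varepsilon_0$ and the constants in $O(\cdot)$ and $\asymp$ are absolute. Our main result is

$$\mathcal N\asymp(\tau_*+\ln\kappa)\,\ell\qquad\text{for }\kappa\ge2,\ \varepsilon\le\varepsilon_0/\tau_*.$$

Up to a constant, $\tau_*+\ln\kappa$ never exceeds $\sqrt\kappa+\|S\|$, and it can be exponentially smaller. We also determine the orders of $\mathcal N_H,\mathcal N_S,\mathcal N_\Pi$ when $a,b\ge1$, $\kappa\ge(a+b+c)^2$ and $\varepsilon\le\varepsilon_0/\kappa$.

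Several tools are borrowed. Besides the shift cycles of [6], we use Chebyshev iteration, the square-root lifting familiar from primal-dual acceleration [14], and the usual gluing of approximate inverses by a partition of unity. The lower bounds use staggered chains, as in [15], and the relation between rational approximation and Cauchy matrices, for which see [16].

Section 2 describes the method and Section 3 proves its convergence. Section 4 establishes optimality. Section 5 applies the result to a periodic Oseen problem, and Section 6 concludes.

## 2. The two-level shift-HSS method and its implementation

Write

$$A_V=I+L+T,\qquad L=(H-I)_V\succeq0,\qquad T=S_V=-T^T.$$

The resolvents of $L$ and $T$ are not available as single operations. We use instead

$$X_t=t\big(((t-1)I+H)^{-1}\big)_V,\qquad Y_t=\big((tI+S)^{-1}\big)_V.\tag{2.1}$$

Each of $L,T,X_t,Y_t,Y_t^T$ costs two operations.

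Given a parameter $\tau\ge1$, set

$$\omega=500,\qquad t_1=\omega\tau^2,\qquad t_2=\omega^2\tau^2,\qquad t_3=\omega^4\tau^2,$$

$$K=I-X_{t_2},\qquad D=X_{t_3}LX_{t_3}+t_3(I-X_{t_3})^2,\qquad G=I+D,\qquad F=(t_1+1)I+L.\tag{2.2}$$

The matrix $G+T$ models $A_V$ where $L$ is small, and $F+T$ models it where $L$ is large. The filter $K^2$ switches between the two.

**Method 2.1.** Set $u^{(0)}=0$. For $k=0,1,\dots$, let $r=f-A_Vu^{(k)}$ and do the following.

(i) Approximate the solution $d_1$ of $(G+T)d_1=r$ by Algorithm 2.1, with $s=4\omega^2\tau$ and $\eta=\omega^{-2}$.

(ii) Approximate the solution $d_2$ of $(F+T)d_2=r$ by Algorithm 2.2.

(iii) Set $u^{(k+1)}=u^{(k)}+(I-K^2)d_1+K^2d_2$.

For step (i), let $Z=D^{1/2}$ and

$$\mathcal S=\begin{pmatrix}T&Z\\-Z&0\end{pmatrix},\qquad\mathcal Y=\begin{pmatrix}Y_s&0\\0&s^{-1}I\end{pmatrix},\qquad\mathcal W=(I+\mathcal S)\mathcal Y.$$

Let $\psi$ be the Chebyshev-type polynomial of degree $q=\lceil s\rceil$ given by

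$$\psi(s^2\sin^2\phi)=\frac{\sin((2q+1)\phi)}{(2q+1)\sin\phi}.$$

Since $\psi(0)=1$, the matrix $G^{-1}(I-\psi(G))$ is a polynomial in $G$.

**Algorithm 2.1.**

(1) Compute $y=G^{-1}(I-\psi(G))r$, and put $\mathbf r=(r-Dy,\,-Zy)$.

(2) Starting from zero, apply $\lceil\frac32s\ln(6/\eta)\rceil$ Chebyshev steps for the interval $[1/(4s^2),\,9/4]$ to $\mathcal W\mathcal W^T\mathbf w=\mathbf r$.

(3) Return the first component of $\mathcal Y\mathcal W^T\mathbf w$.

Every second component that occurs has the form $Zx$, and we store $x$ in its place. Thus only products with $Z^2=D$ are needed.

For step (ii), let $j_*=\lceil\log_2(1+\kappa/t_1)\rceil$ and

$$s_j=2^jt_1,\qquad R_j=\frac{X_{s_j+t_1+1}}{s_j+t_1+1},\qquad0\le j\le j_*.$$

**Algorithm 2.2.** Start from $d_2=0$ and repeat the following cycle 18 times: for $j=0,\dots,j_*$, replace $d_2$ by

$$d_2+2s_jR_jY_{s_j}\big(r-(F+T)d_2\big).$$

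One iteration of Method 2.1 uses $O(\tau+\ln\kappa)$ applications of $L,T,X_t,Y_t,Y_t^T$. Its scalars are real and depend only on $\tau$ and $\kappa$. The constants are chosen for ease of proof and are not tuned for practical use.

## 3. Convergence analysis of the two-level method

The analysis uses only the following properties of $X_t$ and $Y_t$.

**(A1)** For $t\ge\tau^2$, we have $X_t=t(tI+L-E_t)^{-1}$, where $E_t$ is symmetric, $0\preceq E_t\preceq L$ and $\|E_t\|\le\tau^2$.

**(A2)** For $t\ge\tau^2$ and $x\in V$, we have $\|[T,X_t]x\|\le\tau^2\|(I-X_t)^{1/2}x\|+4\tau\|x\|$.

**(A3)** For $t>0$, we have $\|Y_t\|\le1/t$ and $\|(tI+T)Y_t-I\|\le\tau/t$.

**Lemma 3.1.** Suppose that $\|[H,\Pi]\|\le a$ and $\|[S,\Pi]\|\le b$.

(i) If $b\le\tau$, then $Y_t$ in (2.1) satisfies (A3).

(ii) The matrix $X_t$ in (2.1) satisfies (A1) and (A2) if $a\le\tau^2$, $ab\le\tau^3$ and

$$\|[H,S]x\|\le\tau^2\|Hx\|+\tau^3\|x\|\qquad\text{for all }x.\tag{3.1}$$

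(iii) The choice $Y_t=(tI+T)^{-1}$ always satisfies (A3). The choice $X_t=t(tI+L)^{-1}$ satisfies (A1) and (A2) if $\|[H,S]\|+ab\le\tau^3$.

**Proof.** Let $\Pi^\perp=I-\Pi$. For any matrices $M,M'$, the blocks $\Pi M\Pi^\perp$ and $\Pi^\perp M\Pi$ have norm at most $\|[M,\Pi]\|$, and

$$[M_V,M'_V]=\big([M,M']-M\Pi^\perp M'+M'\Pi^\perp M\big)_V.\tag{3.2}$$

Part (i) follows from $(tI+T)Y_t-I=-(S\Pi^\perp(tI+S)^{-1})_V$.

For (ii), put $\tilde X=t((t-1)I+H)^{-1}$, so that $0\prec\tilde X\preceq I$. Taking the Schur complement with respect to $V\oplus V^\perp$ gives the representation in (A1), with $0\preceq E_t\preceq(a^2/t)I\preceq\tau^2I$. The inequality $X_t\preceq I$ gives $E_t\preceq L$.

For every $M$ we have $[M,\tilde X]=t^{-1}\tilde X[H,M]\tilde X$. Hence $\|[\Pi,\tilde X]\|\le a/t$. Using $(H-I)\tilde X=t(I-\tilde X)$ and (3.1), we also get

$$\|[S,\tilde X]x\|\le\tau^2\|(I-\tilde X)x\|+2\tau^3t^{-1}\|x\|.$$

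For $x\in V$ we have $\|(I-\tilde X)x\|^2\le x^T(I-\tilde X)x=x^T(I-X_t)x$. Now apply (3.2) to $S$ and $\tilde X$. Its last two terms contribute at most $2ab/t\le2\tau$, which proves (A2).

In (iii), properties (A3) and (A1), with $E_t=0$, are immediate. By (3.2), $\|[L,T]\|\le2\tau^3$, so $\|[T,X_t]\|\le2\tau^3/t\le2\tau$. □

**Lemma 3.2.** Let $\mathcal S$ be any skew-symmetric matrix, let $s\ge1$, and suppose that $\|(sI+\mathcal S)\mathcal Y-I\|\le\frac12$. Put $\mathcal W=(I+\mathcal S)\mathcal Y$. After $k$ Chebyshev steps as in Algorithm 2.1, the vector $\mathbf x=\mathcal Y\mathcal W^T\mathbf w$ satisfies

$$\|\mathbf r-(I+\mathcal S)\mathbf x\|\le2e^{-2k/(3s)}\|\mathbf r\|.$$

**Proof.** The singular values of the normal matrix $(I+\mathcal S)(sI+\mathcal S)^{-1}$ lie in $[1/s,1]$. Those of $\mathcal W$ therefore lie in $[1/(2s),3/2]$. The residual in question is $\mathbf r-\mathcal W\mathcal W^T\mathbf w$, and the Chebyshev bound for it is $2\big(\frac{3s-1}{3s+1}\big)^k\|\mathbf r\|$. □

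From now on, write $\|x\|_+=\|G^{1/2}x\|$ and $\|x\|_-=\|G^{-1/2}x\|$.

**Lemma 3.3.** Assume (A3). Let $D\succeq0$ be any symmetric matrix on $V$, let $G=I+D$, and let $s\ge2(\tau+\|D\|^{1/2})$ and $0<\eta<1$. Then the output $d_1$ of Algorithm 2.1 satisfies

$$\|r-(G+T)d_1\|_-\le\eta\|r\|_-.$$

**Proof.** By (A3), $\|(sI+\mathcal S)\mathcal Y-I\|\le(\tau+\|Z\|)/s\le\frac12$, so Lemma 3.2 applies.

The spectrum of $G$ lies in $[1,s^2]$, where $|\psi(\lambda)|\le1$ and $\sqrt\lambda\,|\psi(\lambda)|\le1$. Hence $\|y\|_+\le2\|r\|_-$ and $\|\psi(G)r\|\le\|r\|_-$. Since $\mathbf r=(y,-Zy)+(\psi(G)r,0)$, we obtain $\|\mathbf r\|\le3\|r\|_-$.

The final residual $\mathbf e=\mathbf r-(I+\mathcal S)\mathbf x$ thus has norm at most $\eta\|r\|_-$. Direct multiplication gives

$$r-(G+T)d_1=\begin{pmatrix}I&-Z\end{pmatrix}\mathbf e.$$

The matrix $G^{-1/2}\begin{pmatrix}I&-Z\end{pmatrix}$ has orthonormal rows, and the assertion follows. □

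**Lemma 3.4.** Under (A1)–(A3), the output of Algorithm 2.2 satisfies

$$\|r-(F+T)d_2\|\le\omega^{-2}\|r\|.$$

**Proof.** Fix $j$, and write $s=s_j$, $E=E_{s+t_1+1}$ and $\hat F=F-E\succ0$. Then $R_j=(sI+\hat F)^{-1}$. Define

$$C_j=2sR_j-I,\qquad U_j=(sI-T)(sI+T)^{-1}.$$

The matrix $C_j$ is a contraction and $U_j$ is orthogonal. By (A2), $\|[T,C_j]\|\le10\tau^2$.

The identity $2s(\hat F+T)=(sI+T)(sI+\hat F)-(sI-T)(sI-\hat F)$ gives

$$W_j:=2s(F+T)R_j(sI+T)^{-1}=I-C_jU_j+\big([T,C_j]+2sER_j\big)(sI+T)^{-1}.$$

The last term has norm at most $12\tau^2/s\le1$, so $\|W_j\|\le3$. Step $j$ multiplies the residual by $\mathcal R_j=I-W_j(sI+T)Y_s$. By (A3),

$$\|\mathcal R_j-C_jU_j\|\le\frac{12\tau^2+3\tau}{s}\le\frac{15}{2^j\omega}.$$

Consequently $\mathcal R_{j_*}\cdots\mathcal R_0$ is within $e^{30/\omega}-1$ of $C_{j_*}U_{j_*}\cdots C_0U_0$.

For $j=1,2,\dots$ in turn, move $U_j$ to the right of $C_{j-1}\cdots C_0$. Since $\|[U_j,M]\|\le2\|[T,M]\|/s_j$ for every $M$, the total change is at most

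$$\sum_{j\ge1}\frac{20j}{2^j\omega}=\frac{40}\omega.$$

Next replace each $C_j$ by $(s_jI-F)(s_jI+F)^{-1}$. The total change is at most $\sum_j2\tau^2/s_j\le4/\omega$. Every eigenvalue of $F$ is within a factor 2 of some $s_j$, so the product of these new factors has norm at most $1/3$. Hence

$$\|\mathcal R_{j_*}\cdots\mathcal R_0\|\le\frac13+\frac{44}\omega+e^{30/\omega}-1<\frac12.$$

Finally, $2^{-18}<\omega^{-2}$. □

The next lemma controls the error made in joining the two corrections.

**Lemma 3.5.** Assume (A1) and (A2). Let $K,D,G$ be as in (2.2), and put $\chi=I-K^2$. Then

$$D\preceq2L,\qquad\|D\|\le2t_3,\qquad\|KG^{-1/2}\|\le\frac1{\omega\tau},\qquad\|G^{-1/2}\chi G^{1/2}\|\le3\omega,\tag{3.3}$$

$$\|G^{-1/2}[A_V,K^2]G^{-1/2}\|\le\frac{16}\omega,\qquad\|G^{-1/2}\chi(L-D)G^{-1/2}\|\le\frac4\omega.\tag{3.4}$$

**Proof.** Write $t=t_3$, $X=X_t$, $X^0=t(tI+L)^{-1}$ and $D_0=LX^0$. By (A1), $(tI+L)(X-X^0)=E_tX$. Completing the square gives

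$$D-D_0=(X-X^0)(tI+L)(X-X^0)=XE_t(tI+L)^{-1}E_tX.$$

Since $E_t^2\preceq\tau^2E_t\preceq\tau^2L$, it follows that

$$0\preceq D-D_0\preceq\omega^{-4}XLX\preceq\omega^{-4}D.\tag{3.5}$$

Thus $D\preceq2D_0$. This proves the first two claims in (3.3) and gives $\|G\|^{1/2}\le2\omega^2\tau$.

By (A1), we have $0\preceq K\preceq I$ and $t_2K\preceq t_2L(t_2I+L)^{-1}\preceq D_0\preceq G$. Hence

$$\|KG^{-1/2}\|\le\|K^{1/2}G^{-1/2}\|\le(\omega\tau)^{-1}.$$

It follows that $\|G^{-1/2}\chi G^{1/2}\|\le1+2\omega$, which completes (3.3).

Let $E=E_{t_2}$. Split $x=Xx+(I-X)x$, and use $E\preceq L$ on the first part and $E\preceq tI$ on the second. This gives $E\preceq2D$, and so $\|EG^{-1/2}\|\le2\tau$. The matrix $K$ commutes with $L-E$, so $[L,K]=[E,K]$. Together with (A2), this yields

$$\|[L,K]G^{-1/2}\|\le\tau/\omega+2\tau\le3\tau,\qquad\|[T,K]G^{-1/2}\|\le\tau/\omega+4\tau\le5\tau.$$

For $M=L$ or $M=T$, we have $[M,K^2]=K[M,K]+[M,K]K$, and the two terms are transposes of each other up to sign. The first norm in (3.4) is therefore at most $2(\omega\tau)^{-1}\cdot8\tau=16/\omega$.

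For the second norm, the identity $X_{t_2}(L-E)=t_2K$ gives

$$\chi L=t_2K(I+K)+E-K^2E,\qquad\|G^{-1/2}\chi L\|\le2\omega\tau+2\tau+\tau/\omega\le3\omega\tau.$$

Moreover, $L-D_0=LD_0/t$ and $\|D_0G^{-1/2}\|\le\sqrt t$. The term $\chi(L-D_0)$ thus contributes at most $3\omega\tau/\sqrt t=3/\omega$. By (3.3) and (3.5), the term $\chi(D_0-D)$ contributes at most $3\omega^{-3}\le1/\omega$. □

**Theorem 3.1.** Under (A1)–(A3), each iteration of Method 2.1 at least halves $\|f-A_Vu^{(k)}\|_-$. In particular,

$$\|f-A_Vu^{(k)}\|\le2\omega^2\tau\,2^{-k}\|f\|.$$

**Proof.** Normalize $\|r\|_-=1$, and put $e_1=r-(G+T)d_1$ and $e_2=r-(F+T)d_2$. By (3.3), Lemma 3.3 applies with $s=4\omega^2\tau$. Lemmas 3.3 and 3.4 give

$$\|e_1\|_-\le\omega^{-2},\qquad\|e_2\|\le\omega^{-2}\|G\|^{1/2}\le2\tau.$$

Since $T$ is skew-symmetric, $\|d_1\|_+\le\|r-e_1\|_-\le2$. In the same way, using $G\preceq2F$ and $F\succeq t_1I$,

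$$\|d_2\|_+\le\sqrt2\,\|F^{-1/2}(r-e_2)\|\le\sqrt2\big(\sqrt2+2/\sqrt\omega\big)\le3.$$

The new residual is

$$r-A_V(\chi d_1+K^2d_2)=\chi e_1+K^2e_2-\chi(L-D)d_1+t_1K^2d_2+[A_V,K^2](d_1-d_2).$$

By Lemma 3.5, the five terms have $\|\cdot\|_-$-norms at most $3/\omega$, $2/\omega$, $8/\omega$, $3/\omega$ and $80/\omega$. Their sum is $96/\omega<1/2$. The last assertion follows from $I\preceq G\preceq4\omega^4\tau^2I$. □

**Corollary 3.1.** Let $\tau\ge1$. Suppose that $\|[H,\Pi]\|\le\tau^2$, $\|[S,\Pi]\|\le\tau$ and (3.1) hold. For $0<\varepsilon\le1/2$, Method 2.1 with (2.1) reaches accuracy $\varepsilon$ in

$$O\big((\tau+\ln\kappa)\ln(\tau/\varepsilon)\big)$$

operations.

**Proof.** Combine Lemma 3.1(i), (ii) with Theorem 3.1. □

## 4. Lower bounds and optimality

We construct five families of examples on a chain of sites $1,\dots,2p$. Each site carries one coordinate in the first three families and two coordinates in the last two. A matrix has *type I* if it is block diagonal for the groups of sites $\{1,2\},\{3,4\},\dots$. It has *type II* if it is block diagonal for $\{1\},\{2,3\},\dots,\{2p\}$.

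Let $P$ and $J$ be the type I matrices with blocks

$$\frac12\begin{pmatrix}1&1\\1&1\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}0&1\\-1&0\end{pmatrix}.$$

Let $Q$ and $J'$ be the type II matrices that vanish at the two end sites and have blocks

$$\frac12\begin{pmatrix}1&-1\\-1&1\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}0&1\\-1&0\end{pmatrix}.$$

For $N>1$ and $\theta>0$, put

$$\lambda=\frac{N+1}{N-1},\qquad\sigma=\frac{N^2-1}{2N},\qquad\Lambda=\frac{N^2-1}{\theta^2},\qquad H_N=I+(N^2-1)Q.$$

Define $y,z\in\mathbb R^{2p}$ by $y_{2j-1}=y_{2j}=z_{2j-1}=-z_{2j}=\lambda^j$. The families are listed in Table 1. Row 5 requires $\Lambda\ge1$.

**Table 1.** The examples, their test vectors, and the parameters for which they satisfy (1.3).

| Row | $H$ | $S$ | $V$ | $\mathbf y$ | $(a,b,c,\kappa)$ | Counted operations |
|---|---|---|---|---|---|---|
| 1 | $H_N$ | $0$ | $\operatorname{ran}P$ | $y$ | $(N^2,0,0,N^2)$ | $H$ or $\Pi$ |
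| 2 | $I$ | $\sigma J'$ | $\operatorname{ran}P$ | $y$ | $(0,N/2,0,1)$ | $S$ or $\Pi$ |
| 3 | $H_N$ | $NJ$ | $\mathbb R^{2p}$ | $y$ | $(0,0,N^3,N^2)$ | $H$ or $S$ |
| 4 | $H_N\oplus H_N$ | $(x,x')\mapsto\frac N\theta(-x',x)$ | $\{(x,\theta PJ^Tx)\}$ | $(y,0)$ | $(\theta N^2,N/\theta,0,N^2)$ | $H$ |
| 5 | $I\oplus\Lambda I$ | $NJ\oplus0$ | $\{(x,\theta Qx)\}$ | $(y,\theta Qy)$ | $(N^2/\theta,2\theta N,0,\Lambda)$ | $S$ |

To check the parameters, recall that the commutator of a matrix $M$ with an orthogonal projector has norm at most $\|M\|$. In rows 4 and 5, use also that $H$ and $S$ commute and that $\|\Pi-(I\oplus0)\|\le\theta$. The projector $I\oplus0$ commutes with $H$ in both rows, and with $S$ in row 5. Whenever $V$ is the whole space, a decoupled constrained coordinate may be appended to make $m\ge1$.

**Lemma 4.1.** Let $0<\varepsilon<1$. Suppose that $a,b,c,\kappa$ are at least the values in some row of Table 1, and let $M$ be a counted kind of operation in that row. Then

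$$\mathcal N_M\ge\tfrac12(N-1)\ell-2.$$

**Proof.** We have $Py=y$, $Pz=0$ and $Jy=z$. In particular, $\mathbf y\in V$ in every row. On each type II pair, $y$ and $z$ are the same multiple of $(N-1,N+1)$ and $(1-N,N+1)$, respectively. Multiplying out shows that

$$H_Ny-Nz\qquad\text{and}\qquad y-\sigma J'y-(N-\sigma)z$$

vanish except at sites $1$ and $2p$. Let $d$ be the second of these vectors in row 2 and the first in the other rows. Its entry $d_1$ does not depend on $p$.

For $\hat u\in V$, put $x=\hat u$ in rows 1–3, and let $x$ be the first component of $\hat u$ in rows 4 and 5. Then

$$\mathbf y^TA\hat u=d^Tx.\tag{4.1}$$

In rows 1 and 2 this follows from $z^Tx=0$, and in row 3 from $A^Ty=H_Ny-Nz$. In row 4 the left side is $x^T(H_Ny-NJPy)$, and in row 5 it is $x^T(y-Nz+\theta^2\Lambda Qy)$. Both equal $d^Tx$.

Suppose that $\mathcal N_M=k<\infty$, and take $p=q+k+2$ with $q$ large. Let $f$ be $\mathbf y$ cut off after site $2q$ in rows 1–4, and after site $2q+1$ in row 5. The cut does not split a block of $\Pi$, so $f\in V$.

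The counted matrix has one type, and the two uncounted matrices have the other type. Shifted inverses preserve type. A type I matrix preserves support in the first $i$ sites when $i$ is even, and a type II matrix does so when $i$ is odd. Thus each counted operation advances the support by at most one site, and so does each whole run of uncounted operations. With at most $k$ counted operations, the output $\hat u$ is supported in the first $2q+2k+2$ sites. In particular, it vanishes at site $2p$.

Let $\hat u$ have accuracy $\varepsilon$. Since $H\succeq I$, we have $\|\hat u\|\le\|A_V\hat u\|\le2\|f\|$. By (4.1),

$$\varepsilon\|f\|\,\|\mathbf y\|\ge|\mathbf y^T(f-A_V\hat u)|\ge\|f\|^2-2|d_1|\,\|f\|.$$

Away from the end sites, the entries of $\mathbf y$ grow by the factor $\lambda$ every two sites. As $q\to\infty$, we therefore have $\|f\|\to\infty$ and $\limsup\|\mathbf y\|/\|f\|\le\lambda^{k+2}$. Hence $\varepsilon\ge\lambda^{-k-2}$. The assertion follows from $\ln\lambda\le2/(N-1)$. □

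The logarithmic term is necessary even when all three matrices commute.

**Lemma 4.2.** For all $a,b,c\ge0$, $\kappa\ge1$ and $0<\varepsilon\le e^{-\pi^2}$,

$$\min\{\mathcal N_H,\mathcal N_S\}\ge\frac{\ell\ln\kappa}{2\pi^2}-1.$$

**Proof.** Put $\delta=\pi^2/\ell\le1$, $p=\lfloor\delta^{-1}\ln\kappa\rfloor+1$ and $h_j=e^{\delta(j-1)}\in[1,\kappa]$ for $1\le j\le p$. Take $\Pi=I$, and let $A$ be the direct sum of the blocks

$$\begin{pmatrix}h_j&h_l\\-h_l&h_j\end{pmatrix},\qquad1\le j,l\le p.$$

Then $H$ and $S$ commute, and $A$ has eigenvalues $h_j\pm\mathrm ih_l$. In an orthonormal eigenbasis made of conjugate pairs, let $f$ be the real vector whose coordinates are

$$\Phi_{jl}=\frac{\sqrt{h_jh_l}}{h_j+\mathrm ih_l}\qquad\text{and}\qquad\overline{\Phi_{jl}}.$$

After $k$ operations with $H$ and any number of other operations, the first half of the coordinates of every available vector has the form $\Phi_{jl}\,\rho_l(h_j)/\rho(h_j)$. Here $\rho$ is a polynomial common to all these vectors, and each $\rho_l$ is a polynomial of degree at most $k$. This follows by induction. A product with $H$ raises a numerator degree by one, and a solve adds one factor to $\rho$ and to the earlier numerators.

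The first half of the residual is therefore $\Phi$ minus a matrix of rank at most $k+1$. The second half has the same form with $\overline\Phi$. Exchanging $j$ and $l$ gives the same conclusion when $S$-operations are counted.

We use the formula $\int_{\mathbb R}e^{\mathrm i\xi w}\operatorname{sech}(\pi\xi)\,d\xi=\operatorname{sech}(w/2)$, valid for $|\operatorname{Im}w|<\pi$. With $w=\delta(j-l)-\mathrm i\pi/2$, it gives

$$e^{\mathrm i\pi/4}\Phi_{jl}=\frac12\int_{\mathbb R}e^{\mathrm i\xi\delta(j-l)}\frac{e^{\pi\xi/2}}{\cosh\pi\xi}\,d\xi.$$

The weight is positive, and it is at least $e^{-\pi^2/\delta}=\varepsilon$ on $[0,2\pi/\delta]$. By Parseval's identity, $e^{\mathrm i\pi/4}\Phi\succeq(\pi\varepsilon/\delta)I$. On the other hand,

$$\|\Phi\|_F^2\le p\sum_{j\in\mathbb Z}\frac1{2\cosh\delta j}\le p\Big(\frac12+\frac\pi{2\delta}\Big)\le\frac{p\pi}\delta.$$

By the Eckart–Young theorem, accuracy $\varepsilon$ requires

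$$(p-k-1)(\pi\varepsilon/\delta)^2\le\varepsilon^2p\pi/\delta.$$

Hence $k+1\ge p/2\ge\ell\ln\kappa/(2\pi^2)$. □

**Theorem 4.1.** There is an absolute constant $\varepsilon_0>0$ such that, for all $a,b,c\ge0$, $\kappa\ge2$ and $0<\varepsilon\le\varepsilon_0/\tau_*$, the worst-case cost of splitting computations on the class (1.3) satisfies

$$\mathcal N\asymp(\tau_*+\ln\kappa)\ln(1/\varepsilon).$$

The lower bound holds for every $\varepsilon\le\varepsilon_0$. The upper bound is attained with real scalars that depend only on $\tau_*$, $\kappa$ and $\varepsilon$.

**Proof.** If $\tau_*<\sqrt\kappa$, then $a\le\tau_*^2$, $b\le\tau_*$ and $c\le\tau_*^3$, so Corollary 3.1 applies with $\tau=\tau_*$. If $\tau_*\ge\sqrt\kappa$, apply Lemma 3.3 directly to (1.2), with $\tau=\tau_*$, $D=L$, $s=4\tau_*$ and $\eta=\varepsilon/\sqrt\kappa$. This costs $O(\tau_*\ln(\tau_*/\varepsilon))$ operations. In both cases $\ln(\tau_*/\varepsilon)\le2\ell$, which proves the upper bound.

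If $\tau_*>1$, then one of rows 1–3 is admissible with $N=\tau_*$. Hence $\mathcal N\ge\frac12(\tau_*-1)\ell-2$, and this is trivial when $\tau_*=1$. Add the bound of Lemma 4.2. Since $\ln\kappa\ge\ln2$, the additive constants are absorbed when $\varepsilon_0$ is small enough. □

The three kinds of operation can have very different prices. We therefore also minimize each count separately.

**Theorem 4.2.** Let $a,b\ge1$, $c\ge0$, $\kappa\ge(a+b+c)^2$ and $0<\varepsilon\le\varepsilon_0/\kappa$. Then

$$\begin{aligned}
\mathcal N_\Pi&\asymp\big(a^{1/2}+b\big)\,\ell,\\
\mathcal N_H&\asymp\big(a^{1/2}+(ab+c)^{1/3}+\ln\kappa\big)\,\ell,\\
\mathcal N_S&\asymp\big(b+(ab+c)^{1/3}+\ln\kappa\big)\,\ell.
\end{aligned}$$

**Proof.** *Lower bounds.* Apply Lemma 4.1 with the following choices, omitting any for which $N\le1$:

- row 1 with $N=a^{1/2}$;
- row 2 with $N=2b$;
- row 3 with $N=c^{1/3}$;
- row 4 with $N=(ab)^{1/3}$ and $\theta=N/b$.

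Together with Lemma 4.2, these give every term except $(ab)^{1/3}$ in $\mathcal N_S$. For that term, put $N=(ab/2)^{1/3}$. If $N\le2b$, row 2 already suffices. Otherwise use row 5 with $\theta=b/(2N)$. Then $N^2/\theta=a$, $2\theta N=b$ and $1\le\Lambda\le a^2/N^2\le\kappa$, as required.

*Upper bound for $\mathcal N_H$.* Take $\tau=\max\{a^{1/2},(ab+c)^{1/3}\}$. Use Method 2.1 with $X_t$ from (2.1) and $Y_t=(tI+T)^{-1}$. This $Y_t$ and its transpose are polynomials in $T$, so they need no $H$-operation. Lemma 3.1(ii), (iii) and Theorem 3.1 give the bound, since $\tau\le\kappa\le1/\varepsilon$.

*Upper bound for $\mathcal N_S$.* Take $\tau=\max\{b,(ab+c)^{1/3}\}$. Use $Y_t$ from (2.1) and $X_t=t(tI+L)^{-1}$, which needs no $S$-operation. Apply Lemma 3.1(i), (iii) and Theorem 3.1.

*Upper bound for $\mathcal N_\Pi$.* Now let $Z=(H-I)^{1/2}$ and $s=2(a^{1/2}+b)$. Define skew-symmetric maps on $\mathbb R^{2n}$ and on $V\oplus\mathbb R^n$ by

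$$\tilde{\mathcal S}(x,z)=(Sx+Zz,\,-Zx),\qquad\mathcal S(x,z)=(Tx+\Pi Zz,\,-Zx).$$

For $\mathbf r=(r_1,r_2)\in V\oplus\mathbb R^n$, let $x'$ be the first component of $(sI+\tilde{\mathcal S})^{-1}\mathbf r$, and put

$$\mathcal Y\mathbf r=\big(\Pi x',\ (r_2+Z\Pi x')/s\big).$$

The matrix $Z$ and the blocks of $(sI+\tilde{\mathcal S})^{-1}$ are polynomials in $H$ and $S$. Hence $\mathcal S$, $\mathcal Y$ and $\mathcal Y^T$ each need $O(1)$ projections.

From $(sI+S+Z^2/s)x'=r_1-Zr_2/s$ we get

$$(sI+\mathcal S)\mathcal Y\mathbf r-\mathbf r=\big(-\Pi(S+Z^2/s)\Pi^\perp x',\ 0\big).$$

The norm of this vector is at most $(b+a/s)\|\mathbf r\|/s\le\|\mathbf r\|/2$, so Lemma 3.2 applies. Take $\mathbf r=(f,0)$. If $(\hat u,\hat z)$ has residual $\mathbf e=(e_1,e_2)$, then

$$\|f-A_V\hat u\|=\|e_1-\Pi Ze_2\|\le\sqrt\kappa\,\|\mathbf e\|.$$

Thus $O(s\ln(\kappa/\varepsilon))=O(s\ell)$ projections suffice. □

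**Remark 4.1.** The term $(ab)^{1/3}$ involves all three matrices. By (3.2), compression to $V$ can create a commutator of size $ab$ between matrices that commute on $\mathbb R^n$. Rows 4 and 5 show that no splitting computation can avoid the resulting cost in the worst case. The term does not appear in Theorem 4.1 because $(ab)^{1/3}\le\max\{a^{1/2},b\}$.

**Remark 4.2.** In the examples, $B$ may be chosen with orthonormal columns. Products with $B$ and $B^T$ and shifted solves with $B^TB$ then reduce to $\Pi$-operations. The lower bound of Theorem 4.1 therefore also covers SFHSS with inner GMRES solves started from zero, when all inner operations are counted. It does not cover methods that use individual matrix entries, such as incomplete factorizations.

## 5. An example

Condition (3.1) allows $\|[H,S]\|$ to grow as a discretization is refined. The following example uses this freedom.

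**Example 5.1.** Consider an implicit time step for the Oseen equations on the $2\pi$-periodic torus:

$$u+\Delta t\,\big(-\nu\nabla^2u+(w\cdot\nabla)u\big)+\nabla p=f,\qquad\nabla\cdot u=0.$$

Let $w$ be real and divergence free, with Fourier coefficients $\hat w_j$, and suppose that

$$\gamma=\Delta t\sum_j|j|^2|\hat w_j|<\infty.$$

Use the Fourier–Galerkin method with frequencies $|k|\le M$. The matrices $H$ and $\Pi$ are block diagonal, with blocks $(1+\nu\Delta t|k|^2)I$ and $\Pi_k=I-kk^T/|k|^2$, where $\Pi_0=I$. Thus $[H,\Pi]=0$. The $(k,l)$ block of $S$ is $\mathrm i\Delta t\,(\hat w_{k-l}\cdot l)I$.

For $j=k-l$ and $l\ne0$ we have

$$|l|\,\|\Pi_k-\Pi_l\|\le|j|,\qquad\big||k|^2-|l|^2\big|\le3|j|^2|l|.$$

Summing over the block diagonals gives $\|[S,\Pi]\|\le\gamma$ and $\|[H,S]H^{-1}\|\le3\gamma$. Corollary 3.1 therefore applies with $\tau=1+\gamma$. Accuracy $\varepsilon\le1/2$ is reached with

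$$O\Big(\big(1+\gamma+\ln(1+\nu\Delta tM^2)\big)\ln\frac{1+\gamma}\varepsilon\Big)$$

products, diffusion solves, transport solves and projections. This count stays bounded as $\nu\to0$ and grows only logarithmically with the resolution. No relation between $\Delta t$ and $M$ is required.

## 6. Conclusions

For splitting computations on the class (1.3), with $\kappa\ge2$ and small tolerances, we have determined the worst-case cost up to absolute constants. The commutators $[S,\Pi]$, $[H,\Pi]$ and $[H,S]$ enter with exponents $1$, $1/2$ and $1/3$, the last two terms being capped at $\sqrt\kappa$. Apart from this cap, the conditioning of $H$ contributes only an additive logarithm, and $\|S\|$ does not enter.

Three questions are left open. We have not shown that one method attains the three orders of Theorem 4.2 simultaneously. The constants in Method 2.1 must be reduced considerably before it can serve as a practical solver. Finally, Example 5.1 does not cover no-slip boundaries, where $H$ and $\Pi$ no longer commute.
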